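\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}
\def\ep{\hbox{ }\hfill$\Box$}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}

\begin{document}
\title{Exceptional Regularity and Tensor Complementarity Problems in Infinite Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Wang, Huang and Bai proved that a finite-dimensional complementarity problem with an exceptionally regular tensor has a nonempty compact solution set. Their hypothesis was later weakened to the $R_0$-property with nonzero degree. We extend both theorems to tensors of infinite dimension acting on bounded sequences, with no compactness or monotonicity assumption on the associated map. For tensors that are exceptionally regular at infinity we construct an integer degree, and prove that it is nonzero if and only if the problem is solvable under all bounded weakly continuous perturbations. For tensors invariant under an arbitrary countable group, the original definition of exceptional regularity suffices. On the lattice $\Z^k$ it need only be checked on one periodic cell, together with the necessary $R_0$-property. Examples show that all finite sections may be infeasible, and that the literal extension of the original theorem is false without invariance. A dimension-free decay estimate gives compactness in norm for sparse tensors and decaying data.
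\vspace{3mm}

\noindent{\bf Key words:} Tensor complementarity problem, exceptionally regular tensor, infinite-dimensional tensor, topological degree, stable solvability.
\vspace{3mm}

\noindent{\bf Mathematics Subject Classifications (2020):} 90C33, 15A69, 47H11, 47J20.
\end{abstract}

\section{Introduction}

Let $m\geq2$ and let $I$ be a nonempty index set, finite or countable. A real tensor of order $m$ on $I$ is an array $\A=(a_{j_1\cdots j_m})$ with indices in $I$. We write $\mathbb{T}_{m,I}$ for the space of tensors with
$$
\|\A\|:=\sup_{j\in I}\sum_{j_2,\ldots,j_m\in I}|a_{jj_2\cdots j_m}|<\infty .
$$
For $I=[n]:=\{1,\ldots,n\}$ this is the space of all tensors of order $m$ and dimension $n$. Each $\A\in\mathbb{T}_{m,I}$ maps the space $\ell^\infty$ of bounded real vectors on $I$ into itself by
$$
(\A x^{m-1})_j:=\sum_{j_2,\ldots,j_m\in I}a_{jj_2\cdots j_m}x_{j_2}\cdots x_{j_m}.
$$
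Given $q\in\ell^\infty$, the tensor complementarity problem TCP$(q,\A)$ asks for $x\in\ell^\infty$ with
$$
x\geq0,\qquad \A x^{m-1}+q\geq0,\qquad x_j(\A x^{m-1}+q)_j=0\quad\mbox{for all } j\in I.
$$

Call $(x,t)$ an {\it exceptional pair} of $\A$ if $x\in\ell^\infty\setminus\{0\}$, $t\geq0$ and
$$
\min\{x,\ \A x^{m-1}+tx\}=0,
$$
the minimum being taken componentwise. For finite $I$, Wang, Huang and Bai \cite{whb} called a tensor without exceptional pairs {\it exceptionally regular}, or an $ER$-tensor. Using exceptional families of elements \cite{ibk}, they proved that TCP$(q,\A)$ then has a nonempty compact solution set for every $q$ \cite[Theorem 4.2]{whb}. Gowda, Luo, Qi and Xiu \cite{glqx} obtained the same conclusion for all $R_0$-tensors of nonzero degree, and Gowda \cite{g} allowed terms of lower order. Further extensions concern pairs of polynomial maps \cite{llh,pn} and weakly homogeneous variational inequalities \cite{gs,mzh}.

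All these theorems are finite-dimensional. The infinite-dimensional versions of the method of exceptional families known to us require a compact or condensing perturbation of the identity, or some form of monotonicity; see \cite{isac} and the recent paper \cite{nem}. Tensors in $\mathbb{T}_{m,I}$ generally have none of these properties. There are two further obstacles. A tensor without exceptional pairs may have no feasible finite section (Example \ref{ex1}), so one cannot simply apply the known theorems to principal sub-tensors. Moreover, the absence of exceptional pairs, even with a uniform margin, does not imply solvability (Example \ref{ex2}).

In this paper we remove the restriction to finite dimension. Definition \ref{er} introduces $ER$-tensors on any $I$, and the larger class of tensors that are {\it $ER$ at infinity}. For finite $I$ these are exactly the $ER$-tensors of \cite{whb} and the $R_0$-tensors, respectively. We prove the following.
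\begin{itemize}
\item[(a)] A tensor that is $ER$ at infinity has an integer degree, equal to one for $ER$-tensors. If the degree is nonzero, every TCP$(q,\A)$ has a nonempty bounded solution set, compact under componentwise convergence. If $q$ is allowed to depend on $x$, nonzero degree is necessary as well as sufficient.
\item[(b)] For a tensor invariant under any countable group, this conclusion follows from the absence of exceptional pairs alone.
\item[(c)] For a $\Z^k$-invariant tensor with one periodic quotient of nonzero degree, the conclusion holds if and only if the tensor is an $R_0$-tensor.
\item[(d)] Solutions obey a componentwise decay estimate with no dependence on the dimension. For sparse tensors and decaying $q$ it yields compactness in norm.
\end{itemize}
For finite $I$, the sufficiency in (a) is the known theorem of \cite{glqx,g}, and the necessity is an application of Hopf's extension theorem.

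Several ideas come from elsewhere. Stable solvability and its persistence under small perturbations are adapted from Furi, Martelli and Vignoli \cite{fmv}. Degrees defined by finite-dimensional approximation go back to Browder and Petryshyn \cite{bp}; here the approximations are not finite sections of the given map, but contain a slowly increasing diagonal term. Imposing a condition at infinity is suggested by the linear theory of limit operators \cite{rrs}. The proof of (c) uses a classical congruence for equivariant maps \cite{td}. The proof of (d) uses exponential weights as in \cite{ct}, and the estimate is a nonlinear relative of that in \cite{dms}.

Section 2 collects the tools. Section 3 contains the definitions, the examples and the construction of the degree. The solution set is studied in Section 4, and Section 5 concludes.

Throughout, $\|x\|$ is the supremum norm, $e$ is the vector of ones, $[x]_+:=\max\{x,0\}$ and $\ell^\infty_+:=\{x\in\ell^\infty:x\geq0\}$. Unless a norm is mentioned, compactness refers to the product topology, which on bounded sets is the weak$^*$ topology of $\ell^\infty$.

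\section{Preliminaries}

The sets
$$
Q:=[0,1]^I,\qquad K_i:=\{x\in Q:x_i=1\}\quad(i\in I)
$$
are compact. We call $g:\ell^\infty_+\to\ell^\infty$ {\it weakly continuous} if each component $g_j$ is continuous in the product topology on every cube $[0,R]^I$. By dominated convergence, $x\mapsto\A x^{m-1}$ is weakly continuous. For a given $\A$, put
$$
T:=\|\A\|+1,\qquad r(x,t):=\min\{x,\ \A x^{m-1}+tx\}.
$$
We shall often use that $\min\{a,b\}$ is 1-Lipschitz in $(a,b)$ for the maximum norm, and that the equation $\min\{a,b\}=0$ is unaffected when $a$ and $b$ are multiplied by positive numbers. In particular,
\begin{equation}\label{lip}
\|r(x,t)-r(y,t)\|\leq\big(1+(m-1)\|\A\|+t\big)\|x-y\|\qquad(x,y\in Q,\ t\geq0).
\end{equation}

\begin{Definition}
A tensor $\A\in\mathbb{T}_{m,I}$ is
\begin{itemize}
\item[(i)] {\bf an $R_0$-tensor} if it has no exceptional pair with $t=0$;
\item[(ii)] {\bf uniformly $R_0$} if $\rho(\A):=\inf\{\|r(x,0)\|:x\geq0,\ \|x\|=1\}>0$;
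\item[(iii)] {\bf stably solvable} if, for every weakly continuous $g:\ell^\infty_+\to\ell^\infty$ with bounded range, some $x\in\ell^\infty_+$ satisfies
\begin{equation}\label{cp}
\min\{x,\ \A x^{m-1}+g(x)\}=0.
\end{equation}
\end{itemize}
\end{Definition}

Note that $|\rho(\A)-\rho(\B)|\leq\|\A-\B\|$.

\begin{Proposition}\label{basic}
Let $\A\in\mathbb{T}_{m,I}$.
\begin{itemize}
\item[(i)] Every solution of TCP$(q,\A)$ satisfies $\rho(\A)\|x\|^{m-1}\leq\|q\|$.
\item[(ii)] Let $g$ be weakly continuous and $R\geq0$. If for every finite $J\subset I$ some $x\in[0,R]^I$ satisfies the rows of (\ref{cp}) indexed by $J$, then (\ref{cp}) has a solution in $[0,R]^I$.
\end{itemize}
\end{Proposition}
{\bf Proof.} (i) If $x\neq0$, then $y=x/\|x\|$ solves TCP$(q/\|x\|^{m-1},\A)$, so $\|r(y,0)\|\leq\|q\|/\|x\|^{m-1}$.

(ii) The rows define closed subsets of the compact cube, and these have the finite intersection property. \ep

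We write $\deg(\Phi,\Omega)$ for the Brouwer degree of $\Phi$ on $\Omega$ at the value $0$. If $\Phi$ vanishes only at the origin, $\deg\Phi$ is its degree on a ball about the origin. For finite $I$, the degree of an $R_0$-tensor $\A$ is by definition that of $x\mapsto\min\{x,\A x^{m-1}\}$; see \cite{g}. Besides the standard properties of the degree, we need two classical theorems. The first is due to Hopf; see \cite[Chapter 5]{hir}.

\begin{Theorem}\label{hopf}
Let $D\subset\R^n$ be a bounded open box and let $v:\overline D\to\R^n$ be continuous, with no zero on $\partial D$ and with $\deg(v,D)=0$. Then some continuous map $\overline D\to\R^n\setminus\{0\}$ agrees with $v$ on $\partial D$.
\end{Theorem}

The second belongs to Smith theory; see \cite{td}. We include a short proof.

\begin{Theorem}\label{smith}
Let $p$ be a prime and let a finite $p$-group $P$ act orthogonally on a Euclidean space $X$, with fixed subspace $X^P\neq\{0\}$. If $\Phi:X\to X$ is continuous, commutes with $P$ and vanishes only at $0$, then $\deg\Phi\equiv\deg(\Phi|_{X^P})\pmod p$.
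\end{Theorem}
{\bf Proof.} By induction through a central subgroup of order $p$, we may assume $|P|=p$. Write $x=u+v$ with $u\in X^P$ and $v\perp X^P$, and let $|\cdot|$ be the Euclidean norm. Let $\chi(v)\in[0,1]$ be continuous and radial, equal to $1$ for $|v|\leq\delta$ and to $0$ for $|v|\geq2\delta$. The equivariant map
$$
\Psi(x):=\chi(v)(\Phi(u)+v)+(1-\chi(v))\Phi(x)
$$
tends to $\Phi$ uniformly on the unit ball as $\delta\to0$. For small $\delta$ it therefore has degree $\deg\Phi$ there. Its only zero with $|v|\leq\delta$ is the origin, which has local degree $\deg(\Phi|_{X^P})$.

It remains to show that $p$ divides $\deg(\Psi,U)$, where $U=\{|x|<1,\ |v|>\delta\}$. The group acts freely on $U$. By polynomial approximation and averaging, replace $\Psi$ by an equivariant polynomial map of the same Brouwer degree on $U$. It belongs to the space of equivariant polynomial maps of algebraic degree at most $L$, for some $L\geq p$. Evaluation at any $x\in U$ maps this space onto $X$: interpolate on the orbit of $x$ and average. By the parametric Sard theorem, a nearby member of the space has $0$ as a regular value on $U$. Its zeros in $U$ form orbits of size $p$, and along each orbit the Jacobian matrices are conjugate. \ep

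\section{Exceptionally regular tensors of arbitrary dimension}

In finite dimension, the absence of exceptional pairs means that some component of $r(x,t)$ stays away from zero when $\|x\|=1$. In general we must also specify where that component lies.

\begin{Definition}\label{er}
A tensor $\A\in\mathbb{T}_{m,I}$ is {\bf $ER$ at infinity} if there are $c\in(0,1]$, a finite set $E\subset I$ and nonempty finite sets $N_i\subset I$ $(i\in I)$ such that
\begin{itemize}
\item[(i)] each $j\in I$ belongs to $N_i$ for only finitely many $i$;
\item[(ii)] for every $i\in I$ and $x\in K_i$, the inequality
\begin{equation}\label{wit}
\max_{j\in N_i}|r_j(x,t)|\geq c
\end{equation}
holds for all $t\geq0$ if $i\notin E$, and for $t=0$ if $i\in E$.
\end{itemize}
If one can take $E=\emptyset$, then $\A$ is {\bf an $ER$-tensor}.
\end{Definition}

No sparsity of $\A$ is required. For instance, a nonnegative tensor whose diagonal is bounded away from zero is an $ER$-tensor with $N_i=\{i\}$. This includes the identity tensor $\mathcal I$, given by $(\mathcal Ix^{m-1})_j=x_j^{m-1}$.

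Let $\Gamma$ be a finite or countable group. We say that $\A$ is {\it $\Gamma$-invariant} if $I=\Gamma\times[n]$ for some $n$ and $a_{\gamma j_1\cdots\gamma j_m}=a_{j_1\cdots j_m}$ for all $\gamma\in\Gamma$, where $\Gamma$ acts by left multiplication on the first factor. Every finite-dimensional tensor is invariant under the trivial group. The next result therefore shows that Definition \ref{er} extends the definition in \cite{whb}.

\begin{Proposition}\label{compare}
Let $\A\in\mathbb{T}_{m,I}$.
\begin{itemize}
\item[(i)] If $\A$ is $ER$ at infinity, it is uniformly $R_0$. If $\A$ is an $ER$-tensor, it has no exceptional pair.
\item[(ii)] Suppose that $\A$ is $\Gamma$-invariant. If it has no exceptional pair, it is an $ER$-tensor. If it is an $R_0$-tensor, it is uniformly $R_0$.
\item[(iii)] An $R_0$-tensor that differs from an $ER$-tensor in only finitely many rows is $ER$ at infinity. In particular, so is every finite-dimensional $R_0$-tensor.
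\end{itemize}
\end{Proposition}
{\bf Proof.} (i) The union of the $K_i$ is dense in norm in $\{x\geq0:\|x\|=1\}$. By (\ref{lip}), $\|r(x,t)\|\geq c$ on this set for $t=0$, and for all $t\geq0$ when $E=\emptyset$. Any exceptional pair $(x,t)$ can be normalized to $(x/\|x\|,t/\|x\|^{m-2})$.

(ii) Let $i$ be one of the $n$ indices whose first factor is the identity of $\Gamma$. At every point of the compact set $K_i\times[0,T]$, one of the continuous functions $r_j$ is nonzero. Hence (\ref{wit}) holds on this set for some finite $N_i\ni i$ and some $c\in(0,1]$, which we choose common to the $n$ indices. For $t\geq T$ it holds because $r_i(x,t)=1$. Now set $N_{\gamma i}:=\gamma N_i$. Invariance gives (\ref{wit}) for all indices, and Definition \ref{er}(i) holds because the action is free. The same argument at $t=0$, followed by the density argument in (i), proves the second assertion.

(iii) Take the sets $N_i$ of the $ER$-tensor, and let $E$ be the finite set of those $i$ for which $N_i$ contains a changed row. For $i\in E$, use the $R_0$-property and the compactness of $K_i$ to choose a new $N_i$, and decrease $c$ if necessary. \ep

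The first example shows that principal sub-tensors may be of no use.

\begin{Example}\label{ex1}
Let $I=\Z$, $m=3$ and
$$
(\A x^2)_j=x_{j+1}^2-x_{j-1}^2+x_j(x_{j+1}+x_{j+2}).
$$
Then $\A$ is an $ER$-tensor, but for $q<0$ the problem defined by any finite principal sub-tensor of $\A$ is infeasible.
\end{Example}

Suppose that $(x,t)$ is an exceptional pair, and put $f_j=x_j^2x_{j+1}^2$. Multiplying the $j$th complementarity equation by $x_j$ gives
$$
f_{j-1}-f_j=x_j^3(x_{j+1}+x_{j+2}+t)\geq0.
$$
Since $f$ is bounded, $\sum_jx_j^3x_{j+1}<\infty$. As $(x_jx_{j+1})^3\leq\|x\|^2x_j^3x_{j+1}$, the monotone sequence $f$ tends to zero at both ends. Thus $f=0$. If $x_j>0$, the displayed identity gives $x_{j+1}=x_{j+2}=0$, and then $r_{j+1}(x,t)=-x_j^2<0$, a contradiction. By Proposition \ref{compare}(ii), $\A$ is an $ER$-tensor. On the other hand, if $x$ vanishes outside a finite set with largest element $j$, then $(\A x^2)_j+q_j=-x_{j-1}^2+q_j<0$. \ep

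\begin{Remark}
Proposition 3.2(ii) in the arXiv version of \cite{whb} states that principal sub-tensors inherit the $ER$-property. This fails already in finite dimension: the $ER$-tensor of Example 3.2 there has $a_{222}=-1$. We do not use that statement.
\end{Remark}

The second example shows that Definition \ref{er}(i) cannot be dropped.

\begin{Example}\label{ex2}
Let $I=\{0,1,2,\ldots\}$, $m\geq3$ and $(\A x^{m-1})_j=-x_{j-1}^{m-1}$, where $x_{-1}:=0$. Then (\ref{wit}) holds for all $i$ and all $t\geq0$, with $c=1/8$ and $N_i=\{0,\ldots,i+1\}$. In particular, $\A$ has no exceptional pair. Yet TCP$(-e,\A)$ is infeasible.
\end{Example}

Infeasibility is clear. Suppose that $x\in K_i$ and $|r_j(x,t)|<1/8$ for all $j\leq i+1$. Row $i+1$ gives $tx_{i+1}-1>-1/8$, so $t>7/8$. For $j\leq i$, either $x_j<1/8$ or $tx_j<1/8+x_{j-1}^{m-1}$. Since $\frac87(\frac18+\frac1{16})<\frac14$, induction gives $x_j<1/4$ for all $j\leq i$. This contradicts $x_i=1$. \ep

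The third example lies outside Definition \ref{er}, but will be covered by Theorem \ref{periodic}.

\begin{Example}\label{ex3}
Let $I=\Z^k$ and $(\A x^{m-1})_j=2\sum_l x_l^{m-1}-x_j^{m-1}$, where $l$ runs over the $2k$ nearest neighbours of $j$. Then $\A$ is an $R_0$-tensor and is not $ER$ at infinity.
\end{Example}

If $r(x,0)=0$ and $x_j>0$, then $x_l>0$ for some neighbour $l$. Rows $j$ and $l$ give $x_j^{m-1}\geq2x_l^{m-1}\geq4x_j^{m-1}$, which is impossible. On the other hand, every coordinate unit vector forms an exceptional pair with $t=1$. \ep

We now construct the degree. Let $\A$ be $ER$ at infinity, with data $c,E,(N_i)$. Join each $i$ to the elements of $N_i$ by undirected edges, and let $d$ be the resulting graph distance, possibly infinite. By Definition \ref{er}, all balls of finite radius are finite.

A pair consisting of a function $\tau:I\to[0,T]$ and a nonempty finite set $W\subset I$ is called {\it admissible} if
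\begin{itemize}
\item[(A1)] $\tau_i=0$ for $i\in E$;
\item[(A2)] $|\tau_i-\tau_j|\leq c/3$ whenever $j\in N_i$;
\item[(A3)] $\{i\}\cup N_i\subset W$ whenever $\tau_i<T$.
\end{itemize}
For every nonempty finite $J\subset I$ there is an admissible pair with $\tau=0$ on $J$, and hence with $J\subset W$. Indeed,
\begin{equation}\label{tau}
\tau_i=\min\Big\{T,\ \frac c3\,d(i,J\cup E)\Big\}
\end{equation}
is smaller than $T$ at only finitely many indices. Identify $\R^W$ with the vectors that vanish outside $W$, and define $\Phi_{\tau,W}:\R^W\to\R^W$ by
$$
\Phi_{\tau,W}(x):=\big(\min\{x_j,\ (\A x^{m-1})_j+\tau_jx_j\}\big)_{j\in W}.
$$

\begin{Lemma}\label{boundary}
Let $(\tau,W)$ be admissible. Suppose that $x\in Q$ and
$$
\min\{x_j,\ (\A x^{m-1})_j+\tau_jx_j+b_j\}=0,\qquad |b_j|\leq c/3,
$$
for all $j\in W$. Then $x_i<1$ for all $i\in W$.
\end{Lemma}
{\bf Proof.} Suppose that $x_i=1$ with $i\in W$. If $\tau_i=T$, both arguments of the $i$th minimum are positive, which is impossible. If $\tau_i<T$, then $N_i\subset W$, and (A2) gives $|r_j(x,\tau_i)|\leq2c/3$ for all $j\in N_i$. In view of (A1), this contradicts (\ref{wit}). \ep

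\begin{Theorem}\label{degree}
Let $\A$ be $ER$ at infinity. The integer
$$
\deg(\A):=\deg\big(\Phi_{\tau,W},(-1,1)^W\big)
$$
is defined, and depends neither on the admissible pair nor on the data $c,E,(N_i)$. For finite $I$ it is the usual degree. If $\A$ is an $ER$-tensor, then $\deg(\A)=1$.
\end{Theorem}
{\bf Proof.} Zeros of $\Phi_{\tau,W}$ are nonnegative, so by Lemma \ref{boundary} none lies on the boundary of the box.

First enlarge $W$ to a finite set $W'$, keeping $\tau$. For $j\in W'\setminus W$ we have $\tau_j=T$. Replace these rows of $\Phi_{\tau,W'}$ by
$$
\min\{x_j,\ \lambda(\A x^{m-1})_j+Tx_j\},\qquad0\leq\lambda\leq1.
$$
A zero in the closed box is nonnegative. Its coordinates in $W$ are below $1$ by Lemma \ref{boundary}, and the others are below $1$ because $T>\|\A\|$. Hence the degree does not depend on $\lambda$. At $\lambda=0$ the added rows have the signs of the corresponding $x_j$, and can be deformed linearly to $x_j$. The reduction property of the degree then gives $\deg(\Phi_{\tau,W},(-1,1)^W)$.

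Next, if $(\tau,W)$ and $(\tau',W')$ are admissible, so is $((1-\lambda)\tau+\lambda\tau',W\cup W')$ for $0\leq\lambda\leq1$. Homotopy invariance shows that both pairs give the same integer.

Given two sets of data, take the smaller constant $c$ and the unions of the corresponding sets $E$ and $N_i$. These data again satisfy Definition \ref{er}, and a pair admissible for them is admissible for both original sets. This proves independence of the data.

For finite $I$, take $\tau=0$ and $W=I$. If $E=\emptyset$, take $\tau\equiv T$ and let $W$ be a single index. Then $\Phi_{\tau,W}$ is a function of one variable, negative at $-1$ and positive at $1$, so its degree is one. \ep

\section{Properties of the solution set of TCP$(q,\A)$}

We begin by showing that the degree decides stable solvability.

\begin{Theorem}\label{iff}
Suppose that $\A\in\mathbb{T}_{m,I}$ is $ER$ at infinity. Then $\A$ is stably solvable if and only if $\deg(\A)\neq0$.
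\end{Theorem}
{\bf Proof.} Suppose that $\deg(\A)\neq0$, and let $g$ be weakly continuous with bounded range. Replacing $g(x)$ by $R^{1-m}g(Rx)$ for a large $R$, we may assume $\|g(x)\|\leq c/3$ for all $x$. Given a nonempty finite $J$, choose an admissible pair with $\tau=0$ on $J$, as in (\ref{tau}). By Lemma \ref{boundary}, the homotopy
$$
\big(\min\{x_j,\ (\A x^{m-1})_j+\tau_jx_j+\lambda g_j([x]_+)\}\big)_{j\in W},\qquad0\leq\lambda\leq1,
$$
has no zero on the boundary of $(-1,1)^W$. Its degree is $\deg(\A)$, so it has a zero at $\lambda=1$. This zero lies in $Q$ and satisfies the rows of (\ref{cp}) indexed by $J$. Proposition \ref{basic}(ii) gives a solution of (\ref{cp}).

Now suppose that $\deg(\A)=0$. Fix an admissible pair, write $\Phi=\Phi_{\tau,W}$, and let $x_W$ be the restriction of $x$ to $W$. We construct in three steps a map $g$ for which (\ref{cp}) has no solution.

{\it Step 1: removing the solutions in $Q$.} Let $H(x):=((\A x^{m-1})_j+\tau_jx_j)_{j\in W}$. We claim that there is a continuous $\widetilde H:Q\to\R^W$ such that
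\begin{equation}\label{remove}
\widetilde H(x)=H(x)\ \mbox{ if }\|x_W\|=1,\qquad \min\{x_W,\widetilde H(x)\}\neq0\ \mbox{ for all }x\in Q.
\end{equation}
By Lemma \ref{boundary} and compactness, there is $\delta\in(0,1)$ such that $\min\{x_W,H(x)\}\neq0$ on the compact set $S:=\{x\in Q:\|x_W\|\geq1-\delta\}$. For $x\in S$ put $\lambda=(1-\|x_W\|)/\delta$, and obtain $x'\in S$ from $x$ by multiplying the coordinates outside $W$ by $1-\lambda$. On $S$ define
$$
\widetilde H(x):=(1-\lambda)H(x')+\lambda\big(\min\{x_W,H(x')\}-\varepsilon e\big).
$$
For $a\geq0$, the number $\min\{a,(1-\lambda)b+\lambda\min\{a,b\}\}$ vanishes exactly when $\min\{a,b\}$ does. Thus (\ref{remove}) holds on $S$ for $\varepsilon=0$, and by compactness for all small $\varepsilon>0$.

Where $\|x_W\|=1-\delta$, we have $\widetilde H(x)=v(x_W)$ with $v:=\Phi-\varepsilon e$. For small $\varepsilon$, the map $v$ has degree zero on $(-1,1)^W$, and its zeros $u$ in the closed box satisfy $\|u\|<1-\delta$. They also satisfy $u\geq\varepsilon e$. By excision, $v$ has degree zero on $D:=(0,1-\delta)^W$. Theorem \ref{hopf} gives a nowhere vanishing $\tilde v$ on $\overline D$ that agrees with $v$ on $\partial D$. Put $\widetilde H(x):=\tilde v(x_W)$ when $\|x_W\|\leq1-\delta$. If $\min\{u,\tilde v(u)\}=0$ for some $u\in\overline D$, then some $u_j$ is zero, because $\tilde v(u)\neq0$. But then $\tilde v_j(u)=v_j(u)\leq-\varepsilon$, a contradiction. This proves (\ref{remove}).

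{\it Step 2: the perturbation.} For $x\in\ell^\infty_+$, let $k(x):=(\widetilde H-H)(\min\{x,e\})$, extended by zero outside $W$. Choose $R\geq1$ with $\|k(x)\|\leq cR^{m-1}/6$ for all $x$, and put
$$
\psi(s):=\min\{1,[2-s/R]_+\}\,\max\{1,s\}^{m-2}\qquad(s\geq0).
$$
If $0<\beta<1$, $M\geq1$ and $\beta^2M\leq s\leq M$, then
\begin{equation}\label{psi}
M^{2-m}|\psi(s)-\psi(M)|\leq2(\beta^{-2}-1)+1-\beta^{2(m-2)}.
\end{equation}
Fix $\beta$ so close to $1$ that the right side is at most $c/(6T)$. With $\beta^\infty:=0$, define
$$
s_j(x):=\sup_{l\in I}\beta^{d(j,l)}x_l,\qquad g_j(x):=\tau_j\psi(s_j(x))x_j+k_j(x).
$$
Since balls are finite, on each cube $s_j$ is a uniform limit of continuous functions of finitely many coordinates. Hence $g$ is weakly continuous. Its range is bounded, because $x_j\leq s_j(x)$ and $\psi(s)=0$ for $s\geq2R$.

{\it Step 3: there is no solution.} Suppose that $x$ solves (\ref{cp}), and let $M=\|x\|$. If $M\leq1$, the rows in $W$ read $\min\{x_W,\widetilde H(x)\}=0$, contrary to (\ref{remove}). So $M>1$. Choose $i$ with $x_i$ so close to $M$ that $x_i>\max\{1,\beta M\}$ and
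$$
Tx_i^{m-1}>\|\A\|M^{m-1},\qquad \big(1+(m-1)\|\A\|+T\big)(1-x_i/M)<c/3.
$$
If $i\notin W$ and $M\leq R$, then $g_i(x)\geq Tx_i^{m-1}$, and row $i$ fails. Therefore either $i\in W$, in which case $k(x)=0$, or $M>R$. In both cases $\|k(x)\|\leq cM^{m-1}/6$.

Put $y=x/M$ and $t=\tau_i\psi(M)M^{2-m}\in[0,T]$. For $j\in N_i$ we have $\beta^2M\leq s_j(x)\leq M$, so (\ref{psi}) and (A2) give
$$
|\tau_j\psi(s_j(x))M^{2-m}-t|\leq c/6+c/3.
$$
Rescaling row $j$ of (\ref{cp}), we obtain $|r_j(y,t)|\leq c/6+c/3+c/6=2c/3$. Now raise $y_i$ to $1$. By (\ref{lip}), the resulting $z\in K_i$ has $|r_j(z,t)|<c$ for all $j\in N_i$. Since $t=0$ when $i\in E$, this contradicts (\ref{wit}). \ep

For invariant tensors, exceptional regularity at infinity can be replaced by a condition on a single finite-dimensional tensor. Let $\A$ be $\Gamma$-invariant and let $\Lambda\subset\Gamma$ be a subgroup of finite index. The vectors that are constant on $\Lambda$-orbits form a space of dimension $n[\Gamma:\Lambda]$, preserved by $x\mapsto\A x^{m-1}$. The restricted map is given by a tensor $\A_\Lambda$, obtained by summing the entries of $\A$ over orbits in the last $m-1$ indices. If $\A$ is an $R_0$-tensor, so is $\A_\Lambda$. Recall that a group is {\it residually $p$} if its normal subgroups of $p$-power index have trivial intersection.

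\begin{Theorem}\label{periodic}
Let $\A\in\mathbb{T}_{m,I}$ be a $\Gamma$-invariant $R_0$-tensor. Suppose that there are a prime $p$ and a residually $p$ subgroup $\Lambda$ of finite index such that $p$ does not divide $\deg(\A_\Lambda)$. Then $\A$ is stably solvable.
\end{Theorem}
{\bf Proof.} By Proposition \ref{compare}(ii), $\rho(\A)>0$. Let $g$ be weakly continuous with $\|g(x)\|\leq M$ for all $x$, and let $J\subset I$ be finite. Only finitely many elements of $\Lambda\setminus\{1\}$ carry a point of $J$ into $J$. Choose a normal subgroup $\Lambda'$ of $\Lambda$, of $p$-power index, that contains none of them. Then $J$ is contained in a set $D$ of representatives of the $\Lambda'$-orbits.

Let $X$ be the space of vectors constant on $\Lambda'$-orbits, with coordinates indexed by $D$. The $p$-group $\Lambda/\Lambda'$ permutes these coordinates, and its fixed vectors are those constant on $\Lambda$-orbits. The map $\min\{x,\A x^{m-1}\}$ on $X$ is equivariant. Theorem \ref{smith} gives
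$$
\deg(\A_{\Lambda'})\equiv\deg(\A_\Lambda)\not\equiv0\pmod p.
$$
Consider on $X$ the homotopy
$$
\big(\min\{x_j,\ (\A x^{m-1})_j+\lambda g_j([x]_+)\}\big)_{j\in D},\qquad0\leq\lambda\leq1.
$$
Any zero $x$ solves TCP$(q',\A)$, where $q'\in X$ has coordinates $\lambda g_j(x)$, $j\in D$. By Proposition \ref{basic}(i), $\|x\|^{m-1}\leq M/\rho(\A)$. Homotopy invariance therefore gives a zero at $\lambda=1$. It satisfies the rows of (\ref{cp}) indexed by $J$, and its bound does not depend on $J$. Apply Proposition \ref{basic}(ii). \ep

We can now state the main result.

\begin{Theorem}\label{main}
Let $\B\in\mathbb{T}_{m,I}$ be $ER$ at infinity with $\deg(\B)\neq0$, or let it satisfy the hypotheses of Theorem \ref{periodic}. Suppose that $\A=\B$ or, more generally, that $\A$ is joined to $\B$ by a norm-continuous path of uniformly $R_0$ tensors. Then, for every $q\in\ell^\infty$, the solution set of TCP$(q,\A)$ is nonempty, bounded and compact.

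The same holds for the equation $\min\{x,\A x^{m-1}+h(x)\}=0$, whenever $h$ is weakly continuous and $\|h(x)\|\leq\kappa\|x\|^{m-1}+M$ on $\ell^\infty_+$, with $0\leq\kappa<\rho(\A)$ and $M\geq0$.
\end{Theorem}
{\bf Proof.} First, we prove the last assertion for any tensor $\A$ that is uniformly $R_0$ and stably solvable. Define $R\geq0$ by $R^{m-1}=M/(\rho(\A)-\kappa)$. By Proposition \ref{basic}(i), the solutions form a subset of $[0,R]^I$. This subset is closed, hence compact. The map $g(x):=h(\min\{x,Re\})$ is weakly continuous with bounded range, so (\ref{cp}) has a solution $x$. It satisfies
$$
\rho(\A)\|x\|^{m-1}\leq\|g(x)\|\leq\kappa\|x\|^{m-1}+M.
$$
Thus $\|x\|\leq R$ and $g(x)=h(x)$, which proves nonemptiness.

Second, apply this result to $h(x)=(\A'-\A)x^{m-1}+g(x)$, where $g$ is any weakly continuous map with bounded range. It follows that every $\A'$ with $\|\A'-\A\|<\rho(\A)$ is stably solvable.

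Finally, $\B$ is uniformly $R_0$ by Proposition \ref{compare}, and stably solvable by Theorem \ref{iff} or Theorem \ref{periodic}. The continuous function $\rho$ has a positive minimum on the given path. Stable solvability therefore passes from $\B$ to $\A$ in finitely many steps, and the first part applies. For TCP$(q,\A)$, take $h\equiv q$. \ep

The next corollary follows from Theorem \ref{main}, Theorem \ref{degree} and Proposition \ref{compare}(ii). For the trivial group it is \cite[Theorem 4.2]{whb}.

\begin{Corollary}
If $\A\in\mathbb{T}_{m,I}$ is an $ER$-tensor, then TCP$(q,\A)$ has a nonempty compact solution set for every $q\in\ell^\infty$. This applies to every $\Gamma$-invariant tensor without exceptional pairs, for any finite or countable group $\Gamma$. The vector $q$ need not be invariant.
\end{Corollary}

\begin{Corollary}\label{lattice}
Let $\A\in\mathbb{T}_{m,I}$ be $\Z^k$-invariant. Suppose that, for one subgroup $\Lambda$ of finite index, $\A_\Lambda$ is an $R_0$-tensor of nonzero degree, for example an $ER$-tensor. Then TCP$(q,\A)$ has a nonempty compact solution set for every $q\in\ell^\infty$ if and only if $\A$ is an $R_0$-tensor.
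\end{Corollary}
{\bf Proof.} The solution set for $q=0$ is a cone, so it is compact only if it is $\{0\}$. Conversely, $\Lambda\cong\Z^k$ is residually $p$ for every prime $p$. Choose $p$ not dividing $\deg(\A_\Lambda)$ and apply Theorem \ref{main}. \ep

\begin{Remark}
If $n=1$, then $\A_\Gamma$ is the common row sum of $\A$, and it has degree one when that sum is positive. Thus Corollary \ref{lattice} covers Example \ref{ex3}, whose row sum is $4k-1$. Taking a cyclic $p$-group in Theorem \ref{periodic} gives a finite-dimensional criterion: for a circulant $R_0$-tensor of prime-power dimension with positive row sum, every TCP$(q,\A)$ has a nonempty compact solution set.
\end{Remark}

If the term $tx$ is replaced by the homogeneous term $t\mathcal Ix^{m-1}$, no sets $N_i$ are needed, in contrast with Example \ref{ex2}.

\begin{Corollary}
If $\A+t\mathcal I$ is uniformly $R_0$ for each $t\geq0$, then TCP$(q,\A)$ has a nonempty compact solution set for every $q\in\ell^\infty$.
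\end{Corollary}
{\bf Proof.} Positive multiples of uniformly $R_0$ tensors are uniformly $R_0$. Apply Theorem \ref{main} to the path $(1-\lambda)\A+\lambda\mathcal I$. \ep

Our last result strengthens the compactness assertion. Whenever $a_{jj_2\cdots j_m}\neq0$, join $j$ to each of $j_2,\ldots,j_m$ by an undirected edge, and let $d_{\A}$ be the resulting graph distance.

\begin{Theorem}\label{decay}
Let $\A\in\mathbb{T}_{m,I}$ be uniformly $R_0$, and put $\rho=\rho(\A)$ and $\theta=(1+\rho/(2\|\A\|))^{-1}$. Every solution $x$ of TCP$(q,\A)$ satisfies
\begin{equation}\label{dec}
x_i^{m-1}\leq\frac2\rho\,\sup_{j\in I}\theta^{d_{\A}(i,j)}|q_j|\qquad(i\in I).
\end{equation}
Moreover, the solution set is a norm-compact subset
\begin{itemize}
\item[(i)] of $c_0$, if all $d_{\A}$-balls of finite radius are finite and $q\in c_0$;
\item[(ii)] of $\ell^\nu$, $1\leq\nu<\infty$, if $\sum_j|q_j|^{\nu/(m-1)}<\infty$ and the sizes of the $d_{\A}$-balls grow subexponentially in the radius, uniformly in the centre.
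\end{itemize}
\end{Theorem}
{\bf Proof.} Fix $i$, and set $w_l=\theta^{d_{\A}(i,l)/(m-1)}$ and $y_l=w_lx_l$, with $\theta^\infty:=0$. If $w_j>0$ and $a_{jj_2\cdots j_m}\neq0$, then $w_j^{m-1}/(w_{j_2}\cdots w_{j_m})\in[\theta,\theta^{-1}]$. Hence
$$
\big|w_j^{m-1}(\A x^{m-1})_j-(\A y^{m-1})_j\big|\leq(\theta^{-1}-1)\|\A\|\,\|y\|^{m-1}=\frac\rho2\|y\|^{m-1}.
$$
If $w_j=0$, the left side is zero. The vector $y$ solves TCP$(q',\A)$ with
$$
q'_j=w_j^{m-1}(\A x^{m-1}+q)_j-(\A y^{m-1})_j.
$$
Proposition \ref{basic}(i) gives $\rho\|y\|^{m-1}\leq\sup_jw_j^{m-1}|q_j|+\frac\rho2\|y\|^{m-1}$. Since $y_i=x_i$, this proves (\ref{dec}).

Let $b_i$ be the $(m-1)$th root of the right side of (\ref{dec}). In case (i), $b\in c_0$, because only finitely many indices lie within a given distance of the finite set $\{j:|q_j|>\varepsilon\}$. In case (ii),
$$
\sum_ib_i^\nu\leq(2/\rho)^{\nu/(m-1)}\sum_j|q_j|^{\nu/(m-1)}\sum_i\theta^{\nu d_{\A}(i,j)/(m-1)}<\infty.
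$$
In either case, componentwise convergence on $\{x:0\leq x\leq b\}$ implies convergence in the corresponding norm. The solution set is a closed subset of this compact set. \ep

The conditions on balls hold for all tensors of finite range on $\Z^k\times[n]$, including those of Examples \ref{ex1} and \ref{ex3}. For finite $I$, (\ref{dec}) bounds each component of each solution in terms of $\rho(\A)$, $\|\A\|$ and the entries of $q$, discounted by distance, with no dependence on the dimension.

\section{Conclusions}

The nonemptiness and compactness theorems for $ER$-tensors and for $R_0$-tensors of nonzero degree extend to countably many variables. For tensors that are $ER$ at infinity, the degree of Theorem \ref{degree} decides stable solvability. For group-invariant tensors the hypothesis of \cite{whb} needs no change, and on lattices it can be reduced to the $R_0$-property and a condition on one periodic cell.

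Two questions remain. The necessity in Theorem \ref{iff} concerns perturbations that depend on $x$, so it does not characterize the tensors that are solvable for all constant vectors $q$. We also do not know whether every $\Gamma$-invariant $R_0$-tensor with $\deg(\A_\Gamma)\neq0$ is stably solvable when $\Gamma$ is an arbitrary torsion-free group.

\end{document}
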